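# Robust maximum hands-off control under parameter drift: counterexamples, sharp rates, and the limits of $L^0$–$L^1$ equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust hands-off principle of Ganguly and Kashima gives conditions under which the $L^0$ and $L^1$ optimal controls of an uncertain linear system coincide. We study how far it extends when the uncertain parameter varies in time, for single-input plants that are affine in the parameter.

First, we exhibit a stable, controllable three-state plant for which the principle holds for all strictly feasible data if the parameter is constant. If the parameter may drift linearly at rate at most $\rho$, then for every $\rho>0$ and every horizon there are strictly feasible data for which the unique $L^1$ optimal control is never off and the $L^0$ problem has no solution. For this plant, the largest feasibility margin at which failure occurs is $\exp(-\Theta(1/\rho))$.

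Second, we consider drifts bounded by a small $\delta$ together with their first $k$ derivatives. We assume a controllable nonsingular nominal plant, one observable rank-one uncertainty channel with $m$ zeros, and bounded, strictly feasible data whose target contains a ball of fixed radius. The principle then holds if $k\ge m$. If $k<m$, the worst-case sparsity loss is $O(\delta^{1/(m-k)})$, and this order is attained for every such plant on every sufficiently short fixed horizon.

## 1. Introduction

An actuator that is switched off burns no fuel and occupies no communication channel. Maximum hands-off control [NQN16] therefore minimizes the time during which the input is nonzero, called its $L^0$ cost. For a known controllable linear plant with an invertible state matrix, this nonconvex problem has the same solutions as its convex $L^1$ relaxation; see [B+26, §7] for a survey.

Ganguly and Kashima [GK26] treat plants with an unknown constant parameter, where one input must steer every realization into a convex target. Using the minimax maximum principle of [Vin05], they obtain equality of the two solution sets under normality and an averaged controllability condition [GK26, Corollary 3.4 and Theorem 3.6]. They call this the *robust hands-off principle*.

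**Motivation and contributions:** The conclusion of [GK26] asks for equivalence results in more general robust problems with disturbances. Additive disturbances turn out to cause little difficulty (Remark 3.9). The situation is different when the disturbance acts on the parameter itself, as when a damper warms up during a manoeuvre. This leads to our question:

> *How much time variation of the uncertain parameter can the robust hands-off principle tolerate, and how much sparsity is lost beyond that point?*

Our contributions are the following.

1. **Arbitrarily slow linear drift can destroy the principle.** We consider a stable spring–mass–damper with a first-order actuator and uncertain damping. For every horizon $T$, rate bound $\rho>0$ and $\theta\in(0,1)$, we give strictly feasible data whose unique $L^1$ optimal control is $u\equiv\theta$. The $L^0$ infimum is $\theta T$ and is not attained (Theorem 3.4).

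2. **The scale of this example is optimal.** Its feasibility margin is at least $e^{-K/\rho}$ for small $\rho$. For every stable family and small $\rho$, the principle holds under linear drift once the margin exceeds $KTe^{-\mu/\rho}$ (Theorem 3.3).

3. **For general small drifts, each zero costs one derivative.** Suppose that the nominal plant is controllable and nonsingular, the data are bounded and strictly feasible, and the target contains a ball of fixed radius. We define an integer $m$ from the plant. Drifts of small $W^{k,\infty}$ norm $\delta$ preserve the principle if $k\ge m$, and lose $O(\delta^{1/(m-k)})$ in sparsity otherwise (Theorem 3.6). For one observable rank-one channel, $m$ is its number of zeros. The threshold and the exponent are then sharp for every plant, on all horizons below a constant independent of $\delta$ (Theorem 3.7).

**Placement of our results:** Non-sparse $L^1$ optimizers are known for degenerate nominal problems [CNQR16]. For a known plant, however, Lyapunov's convexity theorem always supplies a sparse optimizer among them (cf. [IK19]), and the same applies to finitely many scenarios. In our examples the two solution sets are disjoint. The computational study [G+26] mentions drift as a motivation, but takes the $L^1$ cost as its objective rather than as a surrogate. We know of no earlier result on the equivalence under time-varying parametric uncertainty.

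Two related phenomena are known. Arbitrarily slow uncertainty can behave differently from constant uncertainty in robust performance analysis [PT95], and controls can lose all regularity when analyticity is weakened to smoothness [Sus86]. Our positive results use the classical estimate for slowly varying systems [Des69] and the divided-difference proof of sublevel set bounds [CCW99].

We formulate the problem in §2, prove the results in §3, and discuss second-order examples in §4.

## 2. The central problem

**Notation.** We write $\mathbb B$ for the closed Euclidean unit ball and $|E|$ for the Lebesgue measure of a set $E$. Function spaces are over $[0,T]$, and $\|\alpha\|_{W^{k,\infty}}:=\max_{0\le j\le k}\|\alpha^{(j)}\|_\infty$. Controls equal almost everywhere are identified. The letters $K$ and $\mu$ denote positive constants that may change from line to line.

Fix $T>0$ and consider

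$$\dot x(t)=A(\alpha(t))x(t)+b(\alpha(t))u(t),\qquad x(0)=\bar x\in\mathbb R^d,\tag{1}$$

with the following data.

- **(1-a)** The maps $\mathbb R^\nu\ni a\mapsto A(a)\in\mathbb R^{d\times d}$ and $a\mapsto b(a)\in\mathbb R^d$ are affine. We abbreviate $A:=A(0)$ and $b:=b(0)$.
- **(1-b)** The unknown *drift* $\alpha$ belongs to a nonempty bounded set $\mathcal D\subset L^\infty([0,T];\mathbb R^\nu)$.
- **(1-c)** The control belongs to $\mathcal U:=\{u\in L^\infty:\|u\|_\infty\le1\}$. The target $C\subset\mathbb R^d$ is nonempty, compact and convex.

Constant drifts correspond to the setting of [GK26]. If $\Phi_\alpha$ is the transition matrix of (1), then

$$x_u(T;\alpha)=\Phi_\alpha(T,0)\bar x+\int_0^Tg_\alpha(t)u(t)\,dt,\qquad g_\alpha(t):=\Phi_\alpha(T,t)b(\alpha(t)).$$

A control $u\in\mathcal U$ is *feasible* if $x_u(T;\alpha)\in C$ for all $\alpha\in\mathcal D$. The problem *has margin* $\varepsilon$ if some $\hat u\in\mathcal U$ satisfies $x_{\hat u}(T;\alpha)+\varepsilon\mathbb B\subset C$ for all $\alpha\in\mathcal D$. It is *strictly feasible* if it has a positive margin. The robust $L^0$ problem is

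$$V_0:=\inf\{J_0(u):u\text{ feasible}\},\qquad J_0(u):=|\{t:u(t)\ne0\}|.$$

We use two classes of drifts. For a compact convex $P\subset\mathbb R^\nu$ and an integer $k\ge0$, put

$$\mathcal L_\rho:=\{\alpha\text{ affine in }t:\ \alpha([0,T])\subset P,\ |\dot\alpha|\le\rho\},\qquad \mathcal D^k_\delta:=\{\alpha:\|\alpha\|_{W^{k,\infty}}\le\delta\}.$$

### 2.1. Relaxation

The robust $L^1$ problem is

$$V_1:=\inf\{J_1(u):u\text{ feasible}\},\qquad J_1(u):=\int_0^T|u(t)|\,dt.$$

Since $J_1\le J_0$ on $\mathcal U$, we have $V_1\le V_0$. Let $\mathcal U_0^*$ and $\mathcal U_1^*$ be the two solution sets. We call the relaxation *exact* if both consist of the same single control, and this control takes values in $\{-1,0,1\}$. The *sparsity loss* is the excess actuation time caused by solving the relaxation:

$$\mathrm{Loss}:=\sup_{u\in\mathcal U_1^*}J_0(u)-V_0 .$$

## 3. Main results

We proceed in three steps.

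- In §3.1 we bound the loss by the measure of the singular set of a switching function.
- In §3.2 we treat linear drift, proving first the positive result and then the matching counterexample.
- In §3.3 we do the same for the classes $\mathcal D^k_\delta$.

### 3.1. Preliminaries: multipliers and optimal values

For $\alpha\in\mathcal D$ and a unit vector $\pi\in\mathbb R^d$, call

$$\Big(\pi^\top g_\alpha,\ \ \min_{\xi\in C}\pi^\top\xi-\pi^\top\Phi_\alpha(T,0)\bar x,\ \ \pi\Big)\in L^2\times\mathbb R\times\mathbb R^d$$

a *generator*. Let $\mathsf M$ be the closed convex hull of the generators. It is bounded, hence weakly compact. Every closed convex condition satisfied by the generators holds on $\mathsf M$. In particular, $u\in\mathcal U$ is feasible if and only if $\int\sigma u\ge\gamma$ for all $(\sigma,\gamma,p)\in\mathsf M$.

The next lemma is a convex form of the robust maximum principle that needs no compactness of $\mathcal D$.

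**Lemma 3.1.** *Suppose that the problem has margin $\varepsilon>0$. Then $\mathcal U_1^*\neq\emptyset$, and there are $(\sigma,\gamma,p)\in\mathsf M$ and $\lambda\in[0,T/\varepsilon]$ such that, with $\Sigma:=\{t:\lambda|\sigma(t)|=1\}$:*

*(a) $\lambda(\int\sigma u^*-\gamma)=0$ for every $u^*\in\mathcal U_1^*$;*

*(b) $\mathrm{Loss}\le|\Sigma|$;*

*(c) the relaxation is exact if $|\Sigma|=0$.*

*Proof.* The feasible set is weakly compact in $L^2$ and $J_1$ is weakly lower semicontinuous, so $\mathcal U_1^*\ne\emptyset$. For every $u\in\mathcal U$, the expression

$$\lambda_0\big(J_1(u)-V_1\big)+(1-\lambda_0)\Big(\gamma-\int\sigma u\Big)$$

is nonnegative for some $\lambda_0\in[0,1]$ and $(\sigma,\gamma,p)\in\mathsf M$. It is convex and weakly lower semicontinuous in $u$. It is linear and weakly continuous in $(\lambda_0,(1-\lambda_0)(\sigma,\gamma,p))$, which ranges over a weakly compact convex set. By the minimax theorem [Sio58], one choice makes it nonnegative for all $u\in\mathcal U$.

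Taking $u=\hat u$ gives $\lambda_0T\ge(1-\lambda_0)\varepsilon$. Thus $\lambda_0>0$ and $\lambda:=(1-\lambda_0)/\lambda_0\le T/\varepsilon$, and

$$J_1(u)-V_1\ge\lambda\Big(\int\sigma u-\gamma\Big)\qquad(u\in\mathcal U).$$

For $u^*\in\mathcal U_1^*$ the left side is zero and the right side is nonnegative. This proves (a) and shows that $u^*$ minimizes $\int(|u|-\lambda\sigma u)$ over $\mathcal U$.

Hence, almost everywhere, $u^*=0$ where $\lambda|\sigma|<1$ and $u^*=\operatorname{sgn}\sigma$ where $\lambda|\sigma|>1$. It follows that $J_0(u^*)\le V_1+|\Sigma|\le V_0+|\Sigma|$, which is (b).

If $|\Sigma|=0$, then $u^*$ is unique and $J_0(u^*)=V_1=V_0$. Every $u\in\mathcal U_0^*$ then has $J_1(u)\le V_1$, so $u=u^*$. ∎

The second lemma is the usual chattering argument.

**Lemma 3.2.** *If the problem is strictly feasible and the functions $g_\alpha$, $\alpha\in\mathcal D$, have a common Lipschitz constant $L$, then $V_0=V_1$ and $\mathcal U_0^*\subset\mathcal U_1^*$.*

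*Proof.* Let $\hat u$ realize a margin $\varepsilon>0$, let $u^*\in\mathcal U_1^*$, and put $u=(1-s)u^*+s\hat u$ with $0<s<1$. This control realizes the margin $s\varepsilon$.

Divide $[0,T]$ into cells of length $h$. On each cell $I$, replace $u$ by a pulse of height $\operatorname{sgn}\int_Iu$ and duration $|\int_Iu|$. Every terminal state moves by at most $2LTh$, so the new control is feasible for small $h$. Its $L^0$ cost is at most $J_1(u)$. Letting $s\to0$ gives $V_0\le V_1$. The inclusion follows from $J_1\le J_0$. ∎

### 3.2. Linear drift: an exponential threshold

**Theorem 3.3.** *Suppose that $A(a)$ is Hurwitz for all $a\in P$, or that $-A(a)$ is Hurwitz for all $a\in P$. There are $K,\mu,\rho_0>0$, depending only on the plant and $P$, with the following property. If $0<\rho\le\rho_0$, $\mathcal D\subset\mathcal L_\rho$, and the problem has margin*

$$\varepsilon>KTe^{-\mu/\rho},$$

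*then the relaxation is exact. In particular, it is exact for every strictly feasible problem with $\mathcal D=\mathcal L_0$.*

*Proof.* Consider the first case. Choose $\beta>0$ such that $A(a)$ is Hurwitz on $P':=P+\beta\mathbb B$. Let $Q(a)$ solve $A(a)^\top Q+QA(a)=-I$. On $P'$, the matrices $Q$ and $Q^{-1}$ and the derivative of $Q$ are bounded.

Extend each drift affinely to all times and put $t_*:=T-\beta/\rho$. On $[t_*,T]$ the drift stays in $P'$. For small $\rho_0$, unforced solutions on this interval satisfy

$$\frac{d}{dt}\,x^\top Q(\alpha(t))x\le-(1-K\rho)|x|^2\le-\tfrac12|x|^2 .$$

Therefore $|g_\alpha(t_*)|\le Ke^{-\mu/\rho}$. In the second case, time reversal gives the same bound at $t_*:=T+\beta/\rho$.

The coefficients of (1) are affine in $t$, so each $g_\alpha$ is entire. By Gronwall's inequality these functions are uniformly bounded on compact subsets of $\mathbb C$. By Montel's theorem, the function $\sigma$ of Lemma 3.1 extends to an entire function with $|\sigma(t_*)|\le Ke^{-\mu/\rho}$.

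If $|\Sigma|>0$, the identity theorem gives $\lambda\sigma\equiv1$ or $\lambda\sigma\equiv-1$. Evaluating at $t_*$ yields $1\le(T/\varepsilon)Ke^{-\mu/\rho}$, contrary to the hypothesis. So Lemma 3.1(c) applies. The last assertion follows because $\mathcal L_0\subset\mathcal L_\rho$ for every $\rho>0$. ∎

The exponentially small term cannot be removed. Consider the plant

$$\dot x_1=x_2,\qquad\dot x_2=-x_1-(1+\alpha(t))x_2+x_3,\qquad\dot x_3=-x_3+u,\tag{2}$$

with $P=[-\delta,\delta]$ and $0<\delta<1$. For each constant parameter in $P$, it is controllable and its state matrix is Hurwitz.

**Theorem 3.4.** *Let $T,\rho>0$ and $\delta,\theta\in(0,1)$. Choose an integer $n\ge\max\{2,1/\rho,T/\delta\}$ and put*

$$\eta:=\tfrac12(\delta/13)^n,\qquad\bar x:=(\theta,0,\theta),\qquad C:=\bar x+\{\xi:\ \max(|\xi_1|,|\xi_2|)\le\eta\xi_3,\ \xi_3\le1\}.$$

*For the plant (2) with $\mathcal D=\mathcal L_\rho$:*

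*(a) the problem has margin $\frac18(1-\theta)\,\eta\min\{T,\eta/2\}$;*

*(b) the unique $L^1$ optimal control is $u\equiv\theta$;*

*(c) $V_0=\theta T$, $\mathcal U_0^*=\emptyset$, and $\mathrm{Loss}=(1-\theta)T$.*

*For the same data with $\mathcal D=\mathcal L_0$, the relaxation is exact.*

The proof rests on a resonance. At the drift rate $1/n$, the adjoint equation of the oscillator is Hermite's equation and has a polynomial solution. A finite difference over the unknown damping value then produces a constant switching function.

*Proof.* The pair $(\bar x,\theta)$ is an equilibrium for every drift. So $\xi:=x-\bar x$ solves (2) with input $v:=u-\theta$ and $\xi(0)=0$. The component $\xi_3$ does not depend on $\alpha$.

*Step 1: the margin.* Let $\tau:=\min\{T,\eta/2\}$ and $v:=(1-\theta)\mathbf 1_{[T-\tau,T]}$. Then $\xi=0$ up to time $T-\tau$, after which $\xi_3$ increases to a value $Z\in[(1-\theta)\tau/2,\tau]$. Since

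$$\tfrac12\tfrac{d}{dt}(\xi_1^2+\xi_2^2)\le|\xi_2|Z,$$

we have $|\xi_1(T)|,|\xi_2(T)|\le\tau Z\le\eta Z/2$. Hence the ball of radius $\eta Z/4$ around every terminal state lies in $C$. This proves (a).

*Step 2: an identity.* Consider the rescaled Hermite polynomial

$$h(z):=\sum_{0\le j\le n/2}\frac{(-1)^j\,n!}{j!\,(n-2j)!\,(2n)^j}\,z^{n-2j}.$$

It satisfies $h''/n-zh'+nh=0$. Thus $\phi:=h'/n$ is monic of degree $n-1$, and $\phi'/n-z\phi+h=0$.

For $i=1,\dots,n$, put

$$z_i:=1+\delta\,\frac{i-1}{n-1},\qquad\alpha_i(t):=z_i-1+\frac{t-T}{n}.$$

These drifts belong to $\mathcal L_\rho$. Along the trajectory with drift $\alpha_i$, writing $z=1+\alpha_i(t)$, we get

$$\frac d{dt}\big[h(z)\xi_1+\phi(z)\xi_2\big]=\Big(\frac{h'}n-\phi\Big)\xi_1+\Big(h+\frac{\phi'}n-z\phi\Big)\xi_2+\phi\,\xi_3=\phi(z)\xi_3 .$$

Let $\omega_i:=\prod_{j\ne i}(z_i-z_j)^{-1}$. The divided difference of order $n-1$ of a monic polynomial of degree $n-1$ equals one, so $\sum_i\omega_i\phi(z_i+s)=1$ for all $s$. Integrating over $[0,T]$ and summing gives

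$$\int_0^T\xi_3\,dt=\sum_{i=1}^n\omega_i\big[h(z_i)\,\xi_1(T;\alpha_i)+\phi(z_i)\,\xi_2(T;\alpha_i)\big].\tag{3}$$

Since the nodes are equally spaced,

$$\sum_i|\omega_i|=\frac{(2(n-1)/\delta)^{n-1}}{(n-1)!}\le(2e/\delta)^{n-1}.$$

The inequality $n!/(n-2j)!\le n^{2j}$ gives $|h|,|\phi|\le2^ne^{n/8}$ on $[1,2]$. Therefore

$$\sum_i|\omega_i|\big(|h(z_i)|+|\phi(z_i)|\big)\le(4e^{9/8}/\delta)^n\le(13/\delta)^n=\frac1{2\eta}.\tag{4}$$

*Step 3: optimality.* Let $u$ be feasible. Then $\xi_3(T)\ge0$, and (3) and (4) give $|\int_0^T\xi_3|\le\xi_3(T)/2$. As $v=\dot\xi_3+\xi_3$,

$$J_1(u)\ge\theta T+\int_0^Tv=\theta T+\xi_3(T)+\int_0^T\xi_3\ge\theta T+\tfrac12\xi_3(T)\ge\theta T .$$

The control $u\equiv\theta$ is feasible and attains this bound.

*Step 4: uniqueness.* Equality forces $\xi_3(T)=0$, and hence $\xi(T;\alpha)=0$ for every drift. Take a constant drift $a\in P$ and a root $\zeta$ of $\zeta^2+(1+a)\zeta+1$. By controllability, a left eigenvector of $A(a)$ for $\zeta$ does not annihilate $b$. Applying it to $\xi(T;a)=0$ gives

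$$\int_0^Te^{\zeta(T-t)}v(t)\,dt=0 .$$

As $a$ varies, these roots form an infinite bounded set. The left side is entire in $\zeta$, so it vanishes identically and $v=0$. This proves (b).

The vector $b$ is constant, so Lemma 3.2 applies. It gives $V_0=\theta T$ and $\mathcal U_0^*\subset\{u\equiv\theta\}$. This control has $L^0$ cost $T$, which proves (c). The final assertion follows from (a) and Theorem 3.3. ∎

**Corollary 3.5.** *Fix $T$ and $\delta$ in (2), and let $\mathcal D=\mathcal L_\rho$. Let $\varepsilon^*(\rho)$ be the supremum of the margins of all data $(\bar x,C)$ for which $\mathcal U_0^*\ne\mathcal U_1^*$. There are $K,\mu>0$ such that, for all small $\rho>0$,*

$$e^{-K/\rho}\le\varepsilon^*(\rho)\le e^{-\mu/\rho}.$$

*Proof.* Apply Theorem 3.3, and Theorem 3.4 with $\theta=1/2$ and $n=\lceil1/\rho\rceil$. ∎

### 3.3. General drift: zeros versus derivatives

The target in Theorem 3.4 is thin, and we now exclude such targets. Call the data *$R$-regular* if $|\bar x|\le R$, $C\subset R\mathbb B$, and $C$ contains a ball of radius $1/R$.

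Let $r$ be the largest integer in $\{0,\dots,d\}$ such that $A(a)^jb(a)$ is independent of $a$ for all $0\le j<r$. Put

$$m:=d-r .$$

**Theorem 3.6.** *Let $A$ be invertible and $(A,b)$ controllable, and fix $T$, $R$ and $k$. There are $K,\delta_0>0$ such that every strictly feasible problem with $R$-regular data and $\mathcal D\subset\mathcal D^k_\delta$, $\delta\le\delta_0$, satisfies:*

*(a) if $k\ge m$, the relaxation is exact;*

*(b) if $k<m$, then $\mathrm{Loss}\le K\delta^{1/(m-k)}$.*

*Proof.* Take $(\sigma,\gamma,p)$ and $\lambda$ from Lemma 3.1. We may assume $\lambda>0$, since otherwise $\Sigma$ is empty. Put $n:=r+k$ and $\sigma_0(t):=p^\top e^{A(T-t)}b$.

*Step 1: $\sigma$ is close to $\sigma_0$.* We have $\partial_t\Phi_\alpha(T,t)=-\Phi_\alpha(T,t)A(\alpha(t))$. By the definition of $r$ and induction,

$$g_\alpha^{(j)}(t)=(-1)^j\,\Phi_\alpha(T,t)A(\alpha(t))^jb(\alpha(t))\qquad(0\le j\le r).$$

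For $r<j\le n$, the derivative $g_\alpha^{(j)}$ is $\Phi_\alpha(T,t)$ times a fixed vector polynomial in $\alpha,\dots,\alpha^{(j-r)}$. Also $\|\Phi_\alpha-\Phi_0\|_\infty\le K\delta$. Hence $\|g_\alpha-g_0\|_{W^{n,\infty}}\le K\delta$. Passing from the generators to $\mathsf M$ gives

$$\|\sigma-\sigma_0\|_{W^{n,\infty}}\le K\delta.\tag{5}$$

If $n\ge1$ we use the continuous representative of $\sigma$. If $n=0$ we use one for which the bound holds everywhere.

*Step 2: $p$ is not small.* Let $z+R^{-1}\mathbb B\subset C$ and $u^*\in\mathcal U_1^*$. For small $\delta_0$ we have $|x_{u^*}(T;\alpha)-x_{u^*}(T;0)|\le1/(2R)$. Thus

$$\int\sigma u^*-\gamma\ \ge\ p^\top\big(x_{u^*}(T;0)-z\big)+\frac1{2R}$$

holds for the generators, and so on $\mathsf M$. By Lemma 3.1(a), the left side vanishes for our multiplier. Therefore $1/K\le|p|\le1$.

The vectors $Ab,\dots,A^db$ form a basis, so $\max_{1\le j\le d}|\sigma_0^{(j)}(t)|\ge2\mu$ on $[0,T]$. The derivatives of $\sigma_0$ up to order $d+1$ are bounded by $K$. We can therefore divide $[0,T]$ into at most $K$ intervals of length at most one, on each of which $|\sigma_0^{(j)}|\ge\mu$ for some $j\in\{1,\dots,d\}$.

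*Step 3: level sets.* Fix one such interval and its index $j$. Let $E$ be a subset of positive measure on which $\sigma$ is constant. Split $E$ into $2j+1$ consecutive parts of equal measure $h\le1$, and pick a point in every other part. This gives $t_0<\dots<t_j$ in $E$ with gaps at least $h$.

The divided difference of $\sigma$ at these points is zero. That of $\sigma_0$ has modulus at least $\mu/j!$. By (5), that of $\sigma-\sigma_0$ has modulus at most $K\delta$ if $j\le n$. If $j>n$, the recursion for divided differences gives the bound $K\delta h^{n-j}$.

For small $\delta_0$ we must therefore have $j>n$ and

$$h^{d-n}\le h^{j-n}\le K\delta .$$

If $k\ge m$, then $n\ge d$, so no such $E$ exists and $|\Sigma|=0$. Otherwise $|E|\le K\delta^{1/(m-k)}$. Summing over the intervals and the two levels $\pm1/\lambda$ bounds $|\Sigma|$. Lemma 3.1 gives both claims. ∎

For the converse we take one scalar uncertain coefficient:

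$$\dot x=Ax+bu+\alpha(t)f\,y,\qquad y=c^\top x+c_0u,\tag{6}$$

where $f,c\in\mathbb R^d$, $f\ne0$ and $c_0\in\mathbb R$. Thus $A(a)=A+afc^\top$ and $b(a)=b+ac_0f$.

Assume that $(A,b)$ is controllable and $(c^\top,A)$ is observable, and let

$$G(s):=c^\top(sI-A)^{-1}b+c_0 .$$

If $c_0\ne0$, then $r=0$. If $c_0=0$ and $G$ has relative degree $r'$, then $A(a)^jb=A^jb$ for $j<r'$, while $A(a)^{r'}b=A^{r'}b+a(c^\top A^{r'-1}b)f$. In both cases $r$ is the relative degree, and so **$m$ is the number of finite zeros of $G$**, counted with multiplicity.

**Theorem 3.7.** *Consider (6) with $A$ invertible, $(A,b)$ controllable and $(c^\top,A)$ observable, and let $0\le k<m$. There are $T_0,\delta_0,R,\mu>0$ with the following property. For all $0<T\le T_0$ and $0<\delta\le\delta_0$, there are strictly feasible $R$-regular data for which the problem with $\mathcal D=\mathcal D^k_\delta$ has a unique $L^1$ optimal control, and*

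$$\mathrm{Loss}\ge\tfrac12\min\{T,\ \mu\,\delta^{1/(m-k)}\}.$$

*In particular $\mathcal U_0^*\cap\mathcal U_1^*=\emptyset$. If $r+k\ge1$, then $\mathcal U_0^*=\emptyset$.*

A zero of $G$ lets a nonzero control hold $y=0$ on an initial window. The drift has no effect there, so a worst-case drift can be modified on that window and remain worst-case. We use this freedom to make the switching function constant.

*Proof.* Rescale $f$ and $(c,c_0)$ reciprocally so that $s^rG(s)\to1$ as $s\to\infty$. For every constant drift $a$, the state $\xi$ and output $y$ produced from rest by an input $v$ then satisfy

$$y^{(r)}=v+c^\top A(a)^r\xi,\qquad y^{(j)}=0\text{ at the initial time for }j<r.\tag{7}$$

Write $y_u(t;\alpha):=c^\top x_u(t;\alpha)+c_0u(t)$. Subtracting the equations for two drifts gives

$$x_u(T;\alpha)-x_u(T;\tilde\alpha)=\int_0^T(\alpha-\tilde\alpha)(t)\,\Phi_\alpha(T,t)f\,y_u(t;\tilde\alpha)\,dt.\tag{8}$$

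Throughout, $0<\ell\le T\le T_0\le1$ and $\delta\le\delta_0\le1$. We decrease $T_0$ and $\delta_0$ finitely many times. They, and all constants, depend only on the plant and $k$. The window length $\ell$ is fixed in Step 3.

*Step 1: the candidate control.* Define $\bar q$ by $\bar q^\top b=1$ and $\bar q^\top A^jb=0$ for $1\le j<d$. Since $Ab,\dots,A^db$ is a basis,

$$\kappa:=(-1)^d\,\bar q^\top A^db\ne0 .$$

Let $\zeta$ be a zero of $G$. By minimality it is not an eigenvalue of $A$. Put

$$u^\circ(t):=\tfrac1{20}\operatorname{Re}e^{\zeta t},\qquad x^\circ(t):=\tfrac1{20}\operatorname{Re}\big[e^{\zeta t}(\zeta I-A)^{-1}b\big],\qquad\bar x:=x^\circ(0).$$

This pair has output $y=0$, so it solves (6) for every drift. For small $T_0$ we have $\frac1{30}\le u^\circ\le\frac1{10}$ on $[0,T]$.

Let $u^*:=u^\circ$ on $[0,\ell]$. On $(\ell,T]$, let $u^*:=1$ if $\kappa>0$ and $u^*:=0$ if $\kappa<0$. There, $v=u^*-u^\circ$ has the sign of $\kappa$ and modulus at least $\frac1{30}$, while the corresponding state satisfies $|\xi|\le KT$. So (7) gives, for small $T_0$ and every constant $|a|\le\delta$,

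$$y_{u^*}(\cdot\,;a)=0\ \text{ on }[0,\ell],\qquad\kappa\,y_{u^*}(\cdot\,;a)>0\ \text{ on }(\ell,T].\tag{9}$$

*Step 2: two constant scenarios.* Write $\bar q=\bar q_1+\bar q_2$ with $\bar q_i^\top b\in(0.4,0.6)$ and $\bar q_i^\top f\ne0$. The vectors $\bar q/2\pm sf$ have these properties for small $s>0$. Put

$$a_i:=-\delta\operatorname{sgn}(\kappa\,\bar q_i^\top f),\qquad S_i(t):=q_i^\top e^{A(a_i)(\ell-t)}b(a_i),\qquad S:=S_1+S_2 .$$

Here $q_2:=\bar q_2$, and $q_1$ is determined by the following $d$ conditions:

- if $d$ is odd, $S(\ell)=1$ and $S^{(j)}(\ell)=0$ for $1\le j\le d-1$;
- if $d$ is even, the same, except that $S^{(d-1)}(\ell)=4\kappa\ell$.

Up to signs and transposition, the matrix of this linear system is the controllability matrix of $(A(a_1),b(a_1))$. For $\delta=\ell=0$ the solution is $\bar q_1$. Hence, for small $\delta_0$, the vector $q_1$ exists and $|q_1-\bar q_1|\le K(\delta+\ell)$.

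Put $\pi_i:=e^{A(a_i)^\top(\ell-T)}q_i$, so that $\pi_i^\top g_{a_i}=S_i$. For $t\in[0,T]$ and $\|\alpha\|_\infty\le\delta$,

$$|S^{(d)}(t)-\kappa|+|\Phi_\alpha(T,t)^\top\pi_i-\bar q_i|\le K(\delta+T).$$

For small $T_0$ and $\delta_0$ it follows that

$$\tfrac12\le S^{(d)}/\kappa\le2,\qquad\tfrac13\le\pi_i^\top g_\alpha\le\tfrac23,\qquad\frac{\pi_i^\top\Phi_\alpha(T,t)f}{\bar q_i^\top f}\ge\tfrac12.\tag{10}$$

By Taylor's formula, $\kappa(S-1)>0$ on $(\ell,T]$.

*Step 3: flattening the switching function.* Put $H(\tau):=1-S(\ell-\tau)$ for $0\le\tau\le\ell$. Then $H^{(j)}(0)=0$ for $j\le d-2$. If $d$ is odd, $H^{(d-1)}/\kappa$ is increasing and lies in $[\tau/2,2\tau]$. If $d$ is even, it lies in $[2\ell,4\ell]$. Integrating, we find for $0\le j\le d-1$ and $0<\tau\le\ell$ that

$$0<H^{(j)}(\tau)/\kappa\le4\ell^{d-j},\qquad\max_{[0,\tau]}|H^{(j)}|\le2|H^{(j)}(\tau)|.\tag{11}$$

Write $A_1:=A(a_1)$ and $b_1:=b(a_1)$. Define $z$ and $w$ on $[0,\ell]$ by the linear system

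$$z'=A_1^\top z+cw,\qquad z(0)=0,\qquad w=H^{(r)}-(A_1^rb_1)^\top z .$$

Then

$$b_1^\top z+c_0w=H.\tag{12}$$

For $r=0$ this is the definition of $w$, because $c_0=1$. For $r\ge1$ we have $c_0=0$, $c^\top A_1^jb_1=0$ for $j<r-1$, and $c^\top A_1^{r-1}b_1=1$. So both sides of (12) have the same $r$th derivative. Their lower derivatives vanish at zero, since $r\le d-1$.

Eliminating $z$ gives $w=H^{(r)}+\mathcal K*H^{(r)}$, a Volterra convolution with a smooth kernel satisfying $|\mathcal K|\le K$. By (11), the second term has modulus at most $2K\ell|H^{(r)}(\tau)|$. Thus $\kappa w>0$ on $(0,\ell]$ for small $T_0$.

The vanishing derivatives of $H$ at zero also give $w^{(j)}=H^{(r+j)}+\mathcal K*H^{(r+j)}$ for $j\le m-1$. Hence

$$|w^{(j)}|\le K\ell^{m-j}\quad(j\le m-1),\qquad w^{(j)}(0)=0\quad(j\le m-2).$$

Extend $w$ and $z$ by zero to negative arguments. As $k\le m-1$, the function $t\mapsto w(\ell-t)$ belongs to $W^{k,\infty}$ and has norm at most $K\ell^{m-k}$. Define

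$$p(t):=e^{A_1^\top(\ell-t)}q_1+z(\ell-t),\qquad\alpha_1(t):=a_1+\frac{w(\ell-t)}{f^\top p(t)},\qquad\alpha_2(t):=a_2 .$$

The function $p$ is bounded in $W^{k+1,\infty}$, and $|p-\bar q_1|\le K(\delta+T)$. We may therefore assume $f^\top p/f^\top\bar q_1\ge\frac12$. Consequently $\|\alpha_1-a_1\|_{W^{k,\infty}}\le K_1\ell^{m-k}$ for a constant $K_1$. Now fix

$$\ell:=\min\big\{T,\ (\delta/(2K_1))^{1/(m-k)}\big\}.$$

On $[0,\ell)$, the difference $\alpha_1-a_1$ is nonzero and has the sign opposite to $a_1$. Thus $\alpha_1\in\mathcal D^k_\delta$. Moreover, $|\alpha_1|<\delta$ on $[0,\ell)$, and its derivatives of orders $1,\dots,k$ are bounded by $\delta/2$.

By construction,

$$-\dot p=A_1^\top p+c\,w(\ell-t)=A(\alpha_1)^\top p,\qquad p(T)=\pi_1 .$$

So $\pi_1^\top g_{\alpha_1}=p^\top b(\alpha_1)=p^\top b_1+c_0w(\ell-t)$. By (12), this equals $S_1(t)+H(\ell-t)=1-S_2(t)$ on $[0,\ell]$. Hence

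$$\sigma:=\pi_1^\top g_{\alpha_1}+\pi_2^\top g_{\alpha_2}\quad\text{equals }1\text{ on }[0,\ell]\text{ and }S\text{ on }(\ell,T].\tag{13}$$

*Step 4: the target.* Put $\gamma_i:=\pi_i^\top x_{u^*}(T;a_i)$ and

$$C:=\{\xi\in R\mathbb B:\ \pi_1^\top\xi\ge\gamma_1,\ \pi_2^\top\xi\ge\gamma_2\}.$$

The $\pi_i$, the $\gamma_i$ and all reachable states are uniformly bounded, and $\pi_i^\top b\ge\frac13$. For a large fixed $R$, the set $C$ therefore contains a unit ball centred at a multiple of $b$, and all reachable states lie in $(R-1)\mathbb B$. So the data are $R$-regular.

For $\alpha\in\mathcal D^k_\delta$, the difference $\alpha-a_i$ is zero or has the sign of $\kappa\,\bar q_i^\top f$. By (8), (9) and (10),

$$\pi_i^\top x_{u^*}(T;\alpha)\ge\gamma_i,\qquad\text{with equality for }\alpha=\alpha_i.\tag{14}$$

Equality holds because $\alpha_i$ differs from $a_i$ only where the output vanishes. In particular, $u^*$ is feasible.

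*Step 5: optimality and uniqueness.* By (13), $\sigma=1$ on $[0,\ell]$. On $(\ell,T]$, either $\sigma>1$ and $u^*=1$, or $\frac23\le\sigma<1$ and $u^*=0$. Therefore every $u\in\mathcal U$ satisfies

$$|u|-|u^*|\ge\sigma\,(u-u^*),$$

with strict inequality at points of $(\ell,T]$ where $u\ne u^*$. For feasible $u$, (14) gives

$$J_1(u)-J_1(u^*)\ge\int\sigma(u-u^*)=\sum_{i=1}^2\big(\pi_i^\top x_u(T;\alpha_i)-\gamma_i\big)\ge0 .$$

So $u^*$ is optimal.

If $u$ is also optimal, then $u=u^*$ on $(\ell,T]$ and $\pi_1^\top x_u(T;\alpha_1)=\gamma_1$. Thus $\alpha_1$ minimizes $\alpha\mapsto\pi_1^\top x_u(T;\alpha)$ over $\mathcal D^k_\delta$. For $\varphi\in C_c^\infty(0,\ell)$, the drift $\alpha_1+s\varphi$ is admissible for small $|s|$. Differentiating at $s=0$ by means of (8) gives

$$\int\varphi\,(f^\top p)\,y_u(\cdot\,;\alpha_1)=0 .$$

Hence $y_u(\cdot\,;\alpha_1)=0$ almost everywhere on $[0,\ell]$. On that interval the trajectory solves the nominal equation, and $v=u-u^\circ$ produces zero output from rest. By (7), $v=-c^\top A^r\xi$. So $\xi$ solves a homogeneous linear equation with $\xi(0)=0$, and $v=0$. This proves uniqueness.

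*Step 6: a sparser control.* Let $\hat u$ equal $1$ on $[0,\ell/2]$, $0$ on $(\ell/2,\ell]$, and $u^*$ afterwards. By (10) and (14), for all $\alpha\in\mathcal D^k_\delta$,

$$\pi_i^\top x_{\hat u}(T;\alpha)-\gamma_i\ge\frac13\cdot\frac\ell2-\frac23\cdot\frac\ell{10}=\frac\ell{10}.$$

Thus the problem is strictly feasible, and $V_0\le J_0(\hat u)=J_0(u^*)-\ell/2$. This is the claimed bound on the loss.

If $r+k\ge1$, the $g_\alpha$ are uniformly Lipschitz. Lemma 3.2 then gives $\mathcal U_0^*\subset\{u^*\}$, so $\mathcal U_0^*=\emptyset$. ∎

Combining Theorems 3.6 and 3.7 gives the classification.

**Corollary 3.8.** *Consider (6) with $A$ invertible, $(A,b)$ controllable and $(c^\top,A)$ observable. Fix $k$, a sufficiently small $T>0$ and a sufficiently large $R$, and let $\mathcal D=\mathcal D^k_\delta$. For all small $\delta>0$, the equality $\mathcal U_0^*=\mathcal U_1^*$ holds for all strictly feasible $R$-regular data if and only if $k\ge m$. If $k<m$, the supremum of the loss over these data is $\Theta(\delta^{1/(m-k)})$ as $\delta\to0$.*

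**Remark 3.9.** Suppose that an unknown additive disturbance, ranging over a bounded subset of $L^1$, is included in (1). This changes only the second component of the generators. Hence Lemma 3.1 and Theorem 3.3 hold as stated, with the margin taken over all drifts and disturbances. Theorem 3.6 holds when the disturbances are small enough in $L^1$ to preserve the bound $1/(2R)$ in its Step 2.

## 4. Discussion and examples

**The spring–mass–damper.** The nominal benchmark of [GK26, §4] has characteristic polynomial $D(s)=s^2-0.6s+2$. If one physical coefficient drifts, Corollary 3.8 gives the following worst-case losses, under its restrictions on the horizon and the data.

| Drifting coefficient | $G(s)$ | $m$ | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|---|---|
| stiffness | $1/D(s)$ | 0 | exact | exact | exact |
| damping | $s/D(s)$ | 1 | $\Theta(\delta)$ | exact | exact |
| inverse mass | $s^2/D(s)$ | 2 | $\Theta(\sqrt\delta)$ | $\Theta(\delta)$ | exact |

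**A gap between the optimal values.** If $r=k=0$, Lemma 3.2 does not apply, and even the values can differ. Consider

$$\dot x_1=x_2,\qquad\dot x_2=(1+\alpha(t))(u-x_1),\qquad\mathcal D=\mathcal D^0_{0.1},$$

with $T=0.6$ and $\bar x=(\theta,0)$, where $0<\theta<1$. Put $\pi:=(0.6,0.92)$. Let $C$ be the half-plane $\pi^\top(\xi-\bar x)\ge0$, intersected with a ball whose interior contains the closure of the set of reachable states.

The adjoint $p=\Phi_\alpha(T,\cdot)^\top\pi$ satisfies $\dot p_1=(1+\alpha)p_2$ and $\dot p_2=-p_1$. In the variable $\tau=T-t$, the function $p_2$ is concave while it is positive, so $p_2\le1.28$. It follows that

$$p_2\ge0.92+0.6\tau-0.704\tau^2\ge0.92\qquad(0\le\tau\le0.6).$$

Thus $\pi^\top g_\alpha$ is uniformly positive. The control $\mathbf 1_{[0,T-h]}$ is then strictly feasible for small $h$, so $V_0<T$.

For constant parameters, the hypotheses of [GK26, Corollary 3.4] hold. Strict feasibility gives normality. Every normal cone at an active terminal state is generated by $-\pi$, and $\pi^\top A(a)b(a)=0.6(1+a)>0$. This gives the averaged controllability condition.

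Now define $\alpha^*$ by $1+\alpha^*(t)=(1.1-t^2/2)^{-1}$, so that $|\alpha^*|\le1/11$. Its adjoint is $p=(t,\,1.1-t^2/2)$, and hence $\pi^\top g_{\alpha^*}\equiv1$.

Let $u$ be feasible and put $y:=u-x_1(\cdot\,;\alpha^*)$. The drift $\alpha=\alpha^*-\frac1{110}\operatorname{sgn}y$ is admissible, so (8) gives

$$0\le\pi^\top\big(x_u(T;\alpha)-\bar x\big)\le\int_0^T(u-\theta)\,dt-\tfrac1{120}\|y\|_{L^1}.$$

From $\ddot x_1=(1+\alpha^*)y$ we get $\|u-\theta\|_{L^1}\le(1+1.1\,T^2/2)\|y\|_{L^1}\le1.2\|y\|_{L^1}$. Therefore

$$\theta\big(T-J_0(u)\big)\le\|u-\theta\|_{L^1}\le144\big(J_1(u)-\theta T\big)\le144\big(J_0(u)-\theta T\big).$$

The feasible control $u\equiv\theta$ is thus the unique $L^1$ optimizer, and

$$V_1=\theta T<\frac{145\,\theta T}{144+\theta}\le V_0<T .$$

**Consequence for computation.** In this example and in Theorem 3.4, the $L^1$ optimizer is constant. It is therefore also the unique optimizer after any piecewise constant parametrization, as in [GK26, §3.2], whose span contains the constants. An exact solver returns a control that is never off, however fine the mesh.

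## 5. Conclusion

Stability and controllability of every constant-parameter realization do not preserve the robust hands-off principle under drift, even arbitrarily slow linear drift. For stable families under linear drift, failure requires a margin that is exponentially small in the inverse drift rate, and the plant (2) attains this order. For small general drifts in one observable rank-one channel and regular data, the number of zeros determines both the smoothness needed for equivalence and the order of the loss without it.

Three questions remain open: the best constant in the exponent of Corollary 3.5, the validity of Theorem 3.7 on each long horizon, and the exact loss for general multi-channel uncertainty, where we have only the upper bound of Theorem 3.6.
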